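# Lossless Anti-Distillation Sampling Can Help the Distiller

Claude

*Autonomous unpublished manuscript*

## Abstract

Lossless Anti-Distillation Sampling (LADS; Diao et al., 2026) reuses seeds across accounts, so that extra accounts bring a distiller little new data. We ask whether this reuse can give the distiller *more* than an undefended model would. For single-token responses drawn by Gumbel-max, it can. Let $K$ accounts send $T$ queries each to a semantic bucket of $n$ prompts with arbitrary response distributions on $V$ tokens. If $V\le T\le n$, $K$ is even and $r=nV/(KT)\le1$, the minimax total-variation error is $\Theta(\sqrt r)$ without a defense and $\Theta(\sqrt{V/T}+r)$ under LADS. Above a floor, the defense squares the error. The attack runs in polynomial time, uses random prompts, and never sees the seeds. We give a lossless sampler that restores the rate $\Theta(\sqrt{V/T}+\sqrt r)$, and we determine the price of such a repair. Suppose unlimited accounts sharing a seed and a prompt are worth at most $a$ ordinary samples. Then the least possible amplification of a query's Hellinger information, in the worst case over vocabulary sizes, is $\pi^2/(2(a-1))+O(1)$ as $a\downarrow1$ and $1+(4\pi^2+o(1))/\ln^2a$ as $a\to\infty$.

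## 1 Introduction

LADS groups prompts into semantic buckets and answers every account's $t$-th query in a bucket with the same seed. One account sees ordinary independent samples. Many accounts see dependent ones, and Diao et al. (2026) argue that this dependence hinders distillation.

Dependence can also be informative. When two prompts share a seed, any difference between their responses comes from the teacher and not from fresh noise. A distiller with many accounts is therefore handed a paired experiment, which an undefended API would not provide. This raises two questions. Can a lossless defense make distillation easier? If it can, how much of that effect is unavoidable? We answer both for responses consisting of one token, such as a label or a multiple-choice answer.

**A Quadratic Speed-up Under LADS.** Responses under Gumbel-max satisfy linear inequalities in the unknown logits and the unknown noise. Solving these inequalities predicts responses that were never requested, and the predictions cancel most of the sampling variance (Theorem 1). The guarantee improves as accounts receive more duplicate responses, which is the very effect LADS aims for. For example, take $V=2$ and $n=T=K^2$. Then $K$ accounts under LADS reach a minimax error that requires $\Omega(K^2)$ accounts without it.

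**A Repair and Its Optimal Price.** We measure a sampler by the number $A$ of ordinary samples that a shared seed is worth, and by the factor $B$ by which it amplifies the information in one query. Gumbel-max has $(A,B)=(1,\infty)$, and undefended sampling has $(\infty,1)$. We construct a lossless sampler with $A\le6$ and $B<6$ for every vocabulary (Proposition 2). It removes the speed-up in the minimax rate, even against adaptive distillers (Theorem 3). We then find the optimal trade-off at both ends, with sharp constants (Theorem 4). In particular, $B\le1+\delta$ costs $A=\exp((2\pi+o(1))/\sqrt\delta)$ as $\delta\to0$.

## 2 Related Work

**Anti-distillation and its limits.** Libon et al. (2026) examine output-perturbing defenses under stronger attackers. Ghazi et al. (2026) show that a server that stays accurate on a long honest query sequence cannot stop a computationally unbounded distiller. LADS avoids this obstacle because it promises accuracy one account at a time. Its analysis gives upper bounds on the generalization gap of the plain empirical risk. Our results do not contradict those bounds: we use a different estimator, and we learn the within-bucket variation that they treat as bias.

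**Learning from shared randomness.** Common random numbers are a classical way to reduce variance (Glasserman and Yao, 1992). Corvelo Benz et al. (2026) use shared noise to compare language models with fewer samples. Rangan and Goyal (2001) obtain quadratically faster estimation from consistency constraints under bounded noise. Our distiller estimates many distributions in full and must fit the hidden noise along with them. Our analysis combines the leave-one-out bound for support vectors (Vapnik and Chervonenkis, 1974) with the difference estimator of survey sampling (Cassel et al., 1976).

**Correlated sampling.** The samplers of Kleinberg and Tardos (2002), Holenstein (2007) and Daliri et al. (2025) are deterministic given the seed. They have $A=1$, which we show forces $B=\infty$. The closest construction to ours is the Poisson private representation of Liu et al. (2024). It adds private randomness to an exact shared-seed sampler in order to preserve differential privacy. It gives positive weight to every possible token, so it has $A=\infty$. Our Algorithm 2 softens shared rejection sampling, and the sampler in Appendix D.2 is a finitely supported variant of theirs. Optimizing a rounding profile through a Dirichlet eigenfunction is familiar from Kindler et al. (2008) and Alon and Klartag (2009). We know of no earlier determination of the trade-off between $A$ and $B$.

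## 3 Method

### 3.1 Problem Definition, Notations and Motivation

We consider one bucket with prompts $q\in[n]$. The teacher consists of distributions $p_1,\dots,p_n$ on $[V]$, where $V\ge2$. The distiller has $K$ accounts with $T$ queries each and outputs estimates $\hat p_q$. Put
$$\mathrm{Risk}=\mathbb E\,\frac1n\sum_{q}\mathrm{TV}(\hat p_q,p_q),\qquad r=\frac{nV}{KT},\qquad H^2(p,p')=1-\sum_v\sqrt{p(v)p'(v)}.$$
We call the teacher *$\lambda$-tight* if some distribution $c$ satisfies $p_q(v)c(u)\le\lambda\,p_q(u)c(v)$ for all $q,u,v$. This expresses that prompts in one bucket have similar responses.

**Definition of a sampler.** A sampler maps a distribution $p$ and a random seed $\omega$ to a distribution $\mu(p,\omega)$ on $[V]$, with $\mathbb E\,\mu(p,\omega)=p$. The provider holds i.i.d. secret seeds $\omega_1,\dots,\omega_T$. If an account's $t$-th query is $q$, it receives a fresh draw from $\mu(p_q,\omega_t)$. Each account on its own sees exactly the undefended teacher, so every sampler is lossless.

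No defense corresponds to $\mu(p,\omega)=p$. In LADS with Gumbel-max, $\omega=(g_v)_v$ consists of independent standard Gumbel variables, and $\mu$ is the point mass at $\arg\max_v(\ln p(v)+g_v)$.

**Definition of pooled sample size.** Any number of accounts that send the same prompt at the same seed learn at most $\mu(p,\omega)$. Consider algorithms that do not know $p$, read i.i.d. draws from it, and output a vector distributed as $\mu(p,\omega)$. The *pooled sample size* $A$ is the infimum, over these algorithms, of the expected number of draws for the worst $p$.

**Definition of amplification.** The *amplification* is
$$B=\sup_{p\ne p'}\frac{\mathbb E\,H^2\big(\mu(p,\omega),\mu(p',\omega)\big)}{H^2(p,p')}.$$
To interpret it, fix two teachers and prompts $q_{k,t}$ chosen in advance, and let $\Sigma=\sum_{k,t}H^2(p_{q_{k,t}},p'_{q_{k,t}})$. Responses are independent given the seeds, so the two transcripts are at squared Hellinger distance at most $B\Sigma$, even if the seeds leak. Without a defense that distance is at least $(1-1/e)\min\{1,\Sigma\}$.

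### 3.2 Gumbel-max Seeds Help the Distiller

Let $K$ be even, and let all prompts be i.i.d. uniform on $[n]$. An observation $i=(k,t)$ consists of a prompt $q_i$, a seed index $t_i=t$ and a response $x_i$. Let $S$ be the observations of the first $K/2$ accounts, and pair $i=(k,t)\in S$ with $i'=(k+K/2,t)$.

For $R\subseteq S$, let $\mathcal V_t(R)$ be the set of tokens observed in $R$ at seed $t$. Minimize $\|z\|^2+\|y\|^2$ over $z\in\mathbb R^{n\times V}$ and $y\in\mathbb R^{T\times V}$ subject to
$$z_{q_i,x_i}+y_{t_i,x_i}\ \ge\ z_{q_i,v}+y_{t_i,v}+1\qquad(i\in R,\ v\in\mathcal V_{t_i}(R)\setminus\{x_i\}).\tag{1}$$
Define $h_R(q,t)=\arg\max_{v\in\mathcal V_t(R)}(z_{q,v}+y_{t,v})$. Ties and empty sets are resolved by a fixed rule. Write $e_v$ for the $v$-th basis vector.

> **Algorithm 1 (Predict and correct).**
> 1. For each $i\in S$, solve (1) with $R=S\setminus\{i\}$, and set $Y_i(q)=h_{S\setminus\{i\}}(q,t_i)$.
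> 2. For each $q$, compute
> $$\tilde p_q=\frac1{|S|}\sum_{i\in S}\Big[e_{Y_i(q)}+n\,\mathbf 1\{q_{i'}=q\}\,\big(e_{x_{i'}}-e_{Y_i(q)}\big)\Big].$$
> 3. Return the Euclidean projection $\hat p_q$ of $\tilde p_q$ onto the simplex.

The programs are convex quadratic programs, so the algorithm runs in time polynomial in $n,V,K,T$.

> **Theorem 1 (Shared Seeds Cancel Variance).** Under LADS with Gumbel-max, let $D$ be the expected number of distinct tokens among the $K$ responses at one seed. For every teacher, Algorithm 1 satisfies
> $$\mathrm{Risk}^2\le\frac V{4T}+2r^2+\frac{4D}{K}\,r.$$
> Always $D\le V$, and $D\le\lambda$ for a $\lambda$-tight teacher.

The proof is in Appendix A. Without a defense, the minimax squared risk is of order $r$, even on $3$-tight teachers (Theorem 3). On those teachers LADS thus multiplies it by $O(K/n+r+1/K)$, whatever the vocabulary size. The defense helps the distiller once $K$, $n/K$ and $1/r$ are all large.

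### 3.3 Anti-distillation Sampling with Soft Seeds

The attack exploits the sharp boundaries between responses, so we blur them. Fix $a>1$. A *profile* is a Lipschitz function $\theta:[0,\infty]\to[0,\pi/2]$ that equals $\pi/2$ on $[0,1]$ and $0$ on $[a,\infty]$. We read $u/0$ as $\infty$.

> **Algorithm 2 (Soft rejection sampling).** The shared seed is an i.i.d. sequence of proposals $(v_i,u_i)$, uniform on $[V]\times[0,a]$. For $i=1,2,\dots$, use a fresh private coin to accept with probability $\sin^2\theta(u_i/p(v_i))$. Return the first accepted $v_i$.

> **Proposition 2 (Bounded Pooling and Amplification).** For every $V$, Algorithm 2 is a sampler with $A\le a$ and $B\le4J/W$, where
> $$J=\int_0^\infty\tau^2\theta'(\tau)^2\,d\tau,\qquad W=\int_0^\infty\sin^2\theta(\tau)\,d\tau.$$
> The profile $\theta(\tau)=\frac\pi2(1-\ln\tau/\ln a)$ on $[1,a]$ gives $B\le2\,\frac{a-1}{a+1}\big(1+\frac{\pi^2}{\ln^2a}\big)$.

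The proof is in Appendix B. We call this last sampler with $a=6$ *soft LADS*. It has $A\le6$ and $B<6$.

> **Theorem 3 (Minimax Rates).** Let $K$ be even, $r\le1$ and $V\le T$. Up to absolute constants, the minimax risk over all teachers is
> 1. $\sqrt r$ without a defense;
> 2. $\sqrt{V/T}+r$ under LADS with Gumbel-max, provided $n\ge T$;
> 3. $\sqrt{V/T}+\sqrt r$ under soft LADS, and no sampler forces a larger order.
>
> The upper bounds use i.i.d. uniform prompts. The lower bounds hold against fully adaptive distillers, and already on $3$-tight teachers.

The proof is in Appendix C. For $n<T$, the lower bound in part 2 remains valid, but we do not claim that it is tight.

### 3.4 The Optimal Trade-off

Let $B^*(a)=\sup_V\inf\{B:\ \text{samplers on }[V]\text{ with }A\le a\}$. This is the least amplification that can be guaranteed for all vocabularies.

> **Theorem 4 (The Price of Pooling).** Every sampler satisfies $1/A+1/B\le1$. Moreover,
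> $$B^*(a)=\frac{\pi^2}{2(a-1)}+O(1)\quad(a\downarrow1),\qquad B^*(a)=1+\frac{4\pi^2+o(1)}{\ln^2a}\quad(a\to\infty).$$
> The lower bound as $a\to\infty$ holds for every fixed $V\ge2$.

The proof is in Appendix D. The first inequality is a Cramér–Rao bound, and it would permit $B-1$ to decay like $1/a$. The true decay is much slower because of rare tokens. If $B$ is near one, a token's weight given the seed must move almost in proportion to its probability. If $A\le a$, that weight is confined, up to small mass, to a logarithmic window of length about $\ln a$. The constant $4\pi^2$ comes from the first Dirichlet eigenvalue of this window, as in Hardy's inequality with a logarithmic remainder.

**Practical implementation.** Soft LADS keeps the buckets and counters of LADS. It examines at most $6V$ proposals per token in expectation, the same order of work as Gumbel-max. Keying seeds on the exact prompt would also stop Algorithm 1, but every rewording would then receive a fresh seed. Under soft LADS, rewordings with the same response distribution are still jointly worth at most six samples per seed.

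**Adaptive strategies on structured teachers.** Theorem 3 covers adaptive distillers, but the bound $B\Sigma$ for two given teachers does not. No sampler with bounded $A$ can change this. Take prompts $0,1,\dots,V$. Under one teacher all responses are uniform. Under the other, prompt $v\ge1$ is instead uniform on $[V]\setminus\{v\}$. One account asks prompt $0$ and receives $v$, and another asks prompt $v$ at the same seed. Under the second teacher, $v$ never repeats. Under the first, it repeats with probability $\mathbb E\sum_v\mu_v^2\ge1/\mathbb E|\mathrm{supp}\,\mu|\ge1/A$, by Lemma 6 below. So $O(A)$ queries distinguish the teachers. An undefended model requires $\Omega(V)$, since each query has total variation at most $1/V$.

## 4 Conclusion and Future Work

Losslessness protects the benign user, but it does not ensure that the provider is better off than with no defense. For single-token responses, Gumbel-max seeds can square the distiller's error. Soft seeds remove this effect on the minimax rate, at a price that we determine in both limits. Our results are theoretical, and we make no claim about standard fine-tuning on long responses. The main open problem is an efficient sampler for whole sequences with $A$ and $B$ bounded independently of the length. The exact value of $B^*(a)$ at intermediate $a$ is also open.

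## A Proof of Theorem 1

Let $X_{q,t}$ be the response to prompt $q$ at seed $t$, whether or not it was requested. The table $X$ is independent of the submitted prompts.

**Step 1: Feasibility.** Almost surely, the true logits and Gumbel variables satisfy the comparisons in (1) strictly with the margin $1$ removed. Here $\ln0$ is replaced by a sufficiently negative number. Scaling them up gives a feasible point. The minimizer is unique by strict convexity.

**Step 2: Few leave-one-out mistakes.** Let $U=\sum_t|\mathcal V_t(S)|$, so that $\mathbb EU\le TD$. We claim that at most $nV+2U$ observations $i\in S$ have $Y_i(q_i)\ne x_i$.

At most $U$ observations are the only occurrence of their token at their seed. Deleting any other observation leaves every $\mathcal V_t$ unchanged and removes only that observation's constraints.

By the KKT conditions, the minimizer for $S$ is a nonnegative combination of the normals of active constraints. These normals involve at most $nV+U$ coordinates. By Carathéodory's theorem for cones, $nV+U$ of them suffice. Suppose that $i$ is not an only occurrence and owns none of these constraints. Then the KKT conditions survive its deletion, so the minimizer does not change. This minimizer satisfies the constraints of $i$, so $Y_i(q_i)=x_i$. The claim follows.

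The prompt $q_i$ is uniform and independent of $(X,Y_i)$. Taking expectations therefore gives
$$\sum_{i\in S}\frac1n\sum_q\Pr[Y_i(q)\ne X_{q,t_i}]\le nV+2TD.\tag{2}$$

**Step 3: The corrected estimate.** Condition on $X$ and on the prompts in $S$. The summands of $\tilde p_q$ are then independent. The $i$-th has mean $e_{X_{q,t_i}}$ and total variance at most $2n\,\mathbf 1\{Y_i(q)\ne X_{q,t_i}\}$. Hence $\tilde p_q$ has conditional mean $\bar p_q=\frac1T\sum_te_{X_{q,t}}$.

Each row of $X$ is an i.i.d. sample from $p_q$, so $\mathbb E\|\bar p_q-p_q\|_2^2\le1/T$. Using (2) and $|S|=KT/2$,
$$\frac1n\sum_q\mathbb E\|\tilde p_q-p_q\|_2^2\le\frac1T+\frac{8n(nV+2TD)}{(KT)^2}.$$
Projection does not increase the distance to $p_q$, and $\mathrm{TV}^2\le\frac V4\|\cdot\|_2^2$. Jensen's inequality gives the stated bound.

**Step 4: Bounding $D$.** Clearly $D\le V$. The variables $\zeta_v=e^{-g_v}$ are independent standard exponentials, and the response minimizes $\zeta_v/p_q(v)$. For a $\lambda$-tight teacher, every response lies in
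$$C=\big\{v\in\mathrm{supp}\,c:\ \zeta_v/c(v)\le\lambda\,\zeta_u/c(u)\ \text{ for all }u\in\mathrm{supp}\,c\big\}.$$
Comparing two independent exponentials gives
$$\Pr[v\in C]=\frac{c(v)}{c(v)+(1-c(v))/\lambda}\le\lambda c(v).$$
Thus $D\le\mathbb E|C|\le\lambda$. ∎

## B Proof of Proposition 2

**Step 1: Losslessness.** A proposal has label $v$ and is accepted with probability
$$\frac1{aV}\int_0^a\sin^2\theta(u/p(v))\,du=\frac{W}{aV}\,p(v).$$
So the first accepted label has law $p$. The expected number of proposals is $aV/W\le aV$.

**Step 2: Pooled sample size.** Only proposals with $\tau_i:=u_i/p(v_i)<a$ can be accepted. These proposals are i.i.d., with $v_i\sim p$ and $\tau_i$ independent of $v_i$ and uniform on $[0,a]$. The vector $\mu(p,\omega)$ is a fixed function of their pairs $(v_i,\tau_i)$, up to the first one with $\tau_i\le1$. A simulator generates the $\tau_i$ itself and reads one draw of $p$ for each. The number of draws is geometric with mean $a$.

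**Step 3: Amplification.** Put $\alpha_i=\theta(u_i/p(v_i))$ and $\alpha_i'=\theta(u_i/p'(v_i))$. Given the seed, the two laws of the accepted index have affinity
$$\sum_i\sin\alpha_i\sin\alpha_i'\prod_{j<i}\cos\alpha_j\cos\alpha_j'.$$
The proposals are i.i.d., so the expectation of this sum is $\mathbb E[\sin\alpha\sin\alpha']/(1-\mathbb E[\cos\alpha\cos\alpha'])$. By data processing,
$$\mathbb EH^2(\mu,\mu')\le\frac{\mathbb E[1-\cos(\alpha-\alpha')]}{\mathbb E[1-\cos\alpha\cos\alpha']}\le\frac{\mathbb E(\alpha-\alpha')^2}{\mathbb E[\sin^2\alpha+\sin^2\alpha']}=\frac1{2W}\sum_v\big\|\theta(\cdot/p(v))-\theta(\cdot/p'(v))\big\|_{L^2}^2.$$
Substitution gives $\|\partial_x\theta(\cdot/x)\|_{L^2}^2=J/x$. Integrating in $x$, the $v$-th norm is at most $2\sqrt J\,|\sqrt{p(v)}-\sqrt{p'(v)}|$. Hence the right side is at most $(4J/W)H^2(p,p')$.

**Step 4: The explicit profile.** With $b=\pi/\ln a$, we have $4J=b^2(a-1)$ and
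$$W=1+\int_0^{\ln a}e^s\cos^2(bs/2)\,ds=\frac{(a+1)b^2}{2(1+b^2)}.$$
Dividing gives the claim. ∎

## C Proof of Theorem 3

### C.1 Upper Bounds

For any sampler, use i.i.d. uniform prompts and the estimate $\frac n{KT}\sum_i\mathbf 1\{q_i=q\}e_{x_i}$, projected onto the simplex. Given the seeds, the unprojected estimate has total variance at most $n/(KT)$ and mean $\frac1T\sum_t\mu(p_q,\omega_t)$. This mean has mean squared distance at most $1/T$ from $p_q$, and equals $p_q$ when there is no defense.

So the risk is at most $\frac12\sqrt{V/T+r}$ for every sampler, and at most $\frac12\sqrt r$ without a defense. For part 2, apply Theorem 1 and note that $D/K\le V/K\le r$ when $n\ge T$.

### C.2 An Adaptive Lower Bound

We follow Assouad (1983). Let $d=\lfloor V/2\rfloor$ and $0<\varepsilon\le1/2$. For $\sigma\in\{\pm1\}^d$, let $p^\sigma$ give mass $(1\pm\varepsilon\sigma_j)/(2d)$ to tokens $2j-1$ and $2j$. Teachers built from these distributions are $\lambda$-tight with $\lambda=\frac{1+\varepsilon}{1-\varepsilon}\le1+4\varepsilon\le3$. Write $\sigma^{j}$ for $\sigma$ with its $j$-th sign flipped, and set
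$$\Gamma=\mathbb E\max_\sigma\sum_jH^2\big(\mu(p^\sigma,\omega),\mu(p^{\sigma^j},\omega)\big).$$

> **Lemma 5.** If $KT\,\Gamma\le nd/32$, every adaptive distiller has risk at least $\varepsilon/16$ on some such teacher.

*Proof.* Give each prompt an independent uniform sign vector. Fix the seeds and the distiller's coins. Let $P$ and $Q$ be the transcript laws for two teachers that differ only in sign $(q,j)$. Let $Z=Z_{q,j}$ be the sum, along the transcript, of the squared Hellinger distances between the two conditional response laws. We first prove a simple form of interactive subadditivity (compare Jayram, 2009):
$$\mathrm{TV}(P,Q)\le\tfrac12+8\,\mathbb E_PZ.\tag{3}$$
Let $\tilde Q$ follow $Q$ while the running sum, including the current step, is at most $1/8$, and follow $P$ afterwards. Backward induction on the transcript tree gives $H^2(P,\tilde Q)\le1/8$. Hence $\mathrm{TV}(P,\tilde Q)\le1/2$. The laws $Q$ and $\tilde Q$ agree on transcripts with $Z\le1/8$. So $\sum\min(P,Q)\ge\frac12-P(Z>1/8)$, and Markov's inequality gives (3).

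Each seed is used at most $K$ times, and a query on prompt $q$ contributes only to the sums $Z_{q,j}$ for that $q$. Therefore $\mathbb E\sum_{q,j}Z_{q,j}\le KT\,\Gamma\le nd/32$. By (3), the average of $\mathrm{TV}(P,Q)$ is at most $3/4$. So any rule for guessing the signs errs with average probability at least $1/8$.

Guess each sign by choosing the alternative nearer to $\hat p_q$ in $\ell_1$ on the two relevant tokens. Each wrong guess contributes at least $\varepsilon/(2d)$ to $\mathrm{TV}(\hat p_q,p_q)$. Summing proves the lemma. ∎

### C.3 Applying the Lower Bound

**No defense.** Each term of $\Gamma$ is $(1-\sqrt{1-\varepsilon^2})/d$, so $\Gamma\le\varepsilon^2$.

**Gumbel-max.** Use the set $C$ from Appendix A, with $c$ uniform on $[2d]$. It contains the response for every $\sigma$. Flipping sign $j$ can change the response only if $|C|\ge2$ and the $j$-th pair of tokens meets $C$. Hence $\Gamma\le2\,\mathbb E(|C|-1)\le8\varepsilon$.

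**Soft LADS.** Only proposals with $v_i\le2d$ and $u_i<6(1+\varepsilon)/(2d)$ can be accepted. Those with $u_i\le(1-\varepsilon)/(2d)$ are accepted surely, for every $\sigma$. So the number of proposals that matter has mean $6\lambda\le18$.

Each such proposal is affected by one sign, which changes its angle $\alpha_i$ by at most $\frac{\pi}{2\ln6}\ln\lambda\le4\varepsilon$. The acceptance coins are independent, and each contributes at most $(4\varepsilon)^2/2$ to $H^2$. Hence $\Gamma\le144\varepsilon^2$.

In these three cases, take $\varepsilon$ to be a small constant times $\sqrt r$, $r$ and $\sqrt r$, respectively. Lemma 5 gives the terms of the theorem that involve $r$.

**The floor.** Let all prompts have the same distribution $p$. Under either defense, the whole interaction can be simulated from i.i.d. draws of $p$. The number of draws is fixed by the simulator's coins and has mean at most $6T$. Choosing one $\hat p_q$ at random gives an estimator of $p$ with the same risk.

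Apply the proof of Lemma 5 to this estimator, with one undefended prompt. Now $\mathbb E\sum_jZ_j\le6T\varepsilon^2$, so we may take $\varepsilon^2=d/(192T)$. This gives risk $\Omega(\sqrt{V/T})$. ∎

## D Proof of Theorem 4

### D.1 Upper Bound for Large $a$

Let $L=\ln a\ge2$ and $k=\pi/(L+2)$. For $0\le s\le L$, put
$$\theta(e^s)=e^{-s/2}y(s),\qquad y(s)=\frac\pi2\cdot\frac{\sin(k(s+2))}{\sin2k}.$$
Concavity of the sine gives $0\le y(s)\le\frac\pi2(1+s/2)$. Also $y(0)=\pi/2$ and $y(L)=0$. So $\theta$ extends to a profile.

Let $G=\int_0^Ly^2=\Theta(L^3)$. Since $y''=-k^2y$ and $y'(0)\ge0$, integration by parts gives
$$J=\int_0^L(y'-y/2)^2\le(k^2+\tfrac14)G+\tfrac{\pi^2}8.$$
From $\sin^2\theta\ge\theta^2-\theta^4/3$ we get $W\ge G-\frac13\int_0^Le^{-s}y^4\,ds=G-O(1)$. Proposition 2 now gives $B\le1+4\pi^2/L^2+O(L^{-3})$.

### D.2 Upper Bound for $a$ Near One

Let $\delta=\ln a$. The seed consists of an independent unit-rate Poisson process on $(0,\infty)$ for each token. Give a point $u$ of token $v$ the score $\tau=u/p(v)$. The scores form a unit-rate Poisson process. Listed by increasing score, the tokens are i.i.d. from $p$ and independent of the scores. For each point $i$, set
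$$x_i=\ln(\tau_i/\tau_{\min}),\qquad\psi_i=\tan\!\big(\tfrac\pi4(1-x_i/\delta)_+\big),\qquad b=\psi/\|\psi\|_2.$$
Return the token of point $i$ with probability $b_i^2$. These probabilities depend only on the scores, so this is a sampler.

Let $\nu$ count the points with $x_i<\delta$. Given $\tau_{\min}$, the variable $\nu-1$ is Poisson with mean $(a-1)\tau_{\min}$. So $\nu$ is geometric with mean $a$. A simulator needs $\nu$ draws, and hence $A\le a$.

To bound $B$, join $\sqrt p$ to $\sqrt{p'}$ by a unit-speed great-circle arc $\sqrt{p_s}$ of length $\varphi\le\pi/2$. Then $1-\cos\varphi=H^2(p,p')$. Inside the arc, $\ell(v)=\partial_s\ln p_s(v)$ has mean $0$ and variance $4$ under $p_s$.

For each seed, $b_s$ is locally Lipschitz inside the arc and continuous at its ends. For a non-minimal point, $\dot x_i=\ell(v_{\min})-\ell(v_i)$, which has second moment $8$ given the scores.

If $\nu=1$, then $\dot b=0$. If $\nu=2$, then $b$ consists of the cosine and sine of $\frac\pi4(1-x_i/\delta)$, so $\|\dot b\|=\frac\pi{4\delta}|\dot x_i|$. In general, $\|\dot b\|\le\|\dot\psi\|$ because $\|\psi\|\ge1$, and $|\dot\psi_i|\le\frac\pi{2\delta}|\dot x_i|$. Therefore
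$$\mathbb E\|\dot b\|^2\le\frac{\pi^2}{2\delta^2}\Big(\Pr[\nu=2]+4\,\mathbb E\big[(\nu-1)\mathbf 1\{\nu\ge3\}\big]\Big)=:\kappa^2,\qquad\kappa^2=\frac{\pi^2}{2(a-1)}+O(1).$$

By Minkowski's inequality, $b_s$ traces a path of length at most $\kappa\varphi$ on the unit sphere of $L^2(\ell^2)$. The angle $\varphi'$ between its endpoints is thus at most $\min\{\kappa\varphi,\pi/2\}$. For $a$ near one we have $\kappa\ge1$. Data processing and concavity of the sine give
$$\mathbb EH^2(\mu,\mu')\le1-\cos\varphi'\le\kappa^2(1-\cos\varphi).$$
So $B\le\kappa^2$.

### D.3 Two Lemmas for the Lower Bounds

The first lemma uses the fact that an exact simulator cannot produce a label it has not seen. A similar argument appears in Lee (2026, Lemma 2).

> **Lemma 6.** For all $p$ and $v$, $\Pr[\mu_v(p,\omega)>0]\le A\,p(v)$.

*Proof.* Assume $p(v)<1$, and let $p^-$ be $p$ conditioned on avoiding $v$. Under $p^-$, the coordinate $\mu_v$ has mean zero and so vanishes almost surely. Every finite sequence of draws that avoids $v$ and is possible under $p$ is also possible under $p^-$. So a simulator run on $p$ almost surely outputs $\mu_v>0$ only after drawing $v$. By Wald's identity, it draws $v$ with probability at most $p(v)$ times its expected number of draws. ∎

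Now fix $v$. Vary $x=p(v)=\sin^2\beta$ over $(0,1)$, keeping the other tokens in fixed proportions. Write $w=\mu_v(p,\omega)=\sin^2\vartheta$, with $\vartheta\in[0,\pi/2]$.

> **Lemma 7.** If $B<\infty$, then $\vartheta$ has a version that is absolutely continuous in $\beta$. For almost every $\beta$, we have $\mathbb E(\partial_\beta\vartheta)^2\le B$, and $\partial_\beta\vartheta=0$ almost surely on $\{w\in\{0,1\}\}$.

*Proof.* Two distributions on this path have $H^2=1-\cos(\beta-\beta')$. Data processing gives
$$\mathbb E[1-\cos(\vartheta-\vartheta')]\le B\,(1-\cos(\beta-\beta')).$$
Hence $\vartheta$ is a Lipschitz curve in $L^2$, and so is the integral of its derivative. Fubini's theorem gives the absolutely continuous version. Fatou's lemma, applied to the displayed inequality, bounds the derivative. Finally, the derivative of an absolutely continuous function vanishes almost everywhere on each level set. ∎

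We may assume $B<\infty$ below. Since $\mathbb Ew=x$, differentiation and Cauchy–Schwarz give
$$2\sqrt{x(1-x)}=\mathbb E\big[2\sqrt{w(1-w)}\,\partial_\beta\vartheta\big]\le2\sqrt{B\,\mathbb E[w(1-w)]}.$$
By Lemma 6, $\mathbb Ew^2\ge x^2/\Pr[w>0]\ge x/A$. Thus $1-x\le B(1-1/A)$. Letting $x\to0$ proves $1/A+1/B\le1$.

### D.4 Lower Bound for Large $a$

Let $A\le a$, and let dots denote derivatives in $s=\ln x$. Define the size-biased expectation $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[w\,\cdot\,]/x$. On $\{w>0\}$, put $X=\ln w$ and $\xi=\dot w/w$.

We have $\tilde{\mathbb E}\xi=1$ and $w\xi^2\le4\dot\vartheta^2$. Since $\dot\beta^2=x/(4(1-x))$, Lemma 7 gives
$$\tilde{\mathbb E}(\xi-1)^2\le\frac B{1-x}-1.$$

Let $f$ be bounded, Lipschitz and piecewise smooth on $(-\infty,0]$. Put $m(s)=\tilde{\mathbb E}f(X)=e^{-s}\,\mathbb E[wf(\ln w)]$. The map $w\mapsto wf(\ln w)$ is Lipschitz on $[0,1]$, so we may differentiate. With $f$ and $f'$ evaluated at $X$,
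$$\dot m=\tilde{\mathbb E}[(f+f')(\xi-1)]+\tilde{\mathbb E}f'.$$
Applying $-uv\le u^2+v^2/4$ to the first term gives
$$\frac B{1-x}-1\ \ge\ 4\,\tilde{\mathbb E}\big[f'-(f+f')^2\big]-4\dot m.\tag{4}$$

Fix $\gamma\in(0,1)$, and set $L=\ln a+\ln\ln a$ and $k=\gamma\pi/L$. Take $f(X)=k\tan(k(X+L/2))$ on $[-L,0]$, and extend it as a constant to the left.

On $[-L,0]$ we have $f'-f^2=k^2$, $f=O_\gamma(L^{-1})$ and $f'=O_\gamma(L^{-2})$. So the bracket in (4) equals $k^2+O_\gamma(L^{-3})$ there. For $X<-L$, the bracket is $O_\gamma(L^{-2})$. By Lemma 6, that event has size-biased probability at most
$$e^{-L}\Pr[w>0]/x\le1/\ln a.$$

Average (4) over $s\in[-2M,-M]$ and let $M\to\infty$. The term $\dot m$ disappears because $m$ is bounded. We obtain
$$B-1\ge\frac{4\pi^2\gamma^2}{L^2}-O_\gamma(L^{-3}).$$
Letting $a\to\infty$ and then $\gamma\to1$ matches Section D.1.

### D.5 Lower Bound for $a$ Near One

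Let $A\le a$ and $\eta=2(a-1)<1/2$. Put $F_v=\Pr[0<\mu_v<1]$. The number of coordinates of $\mu$ strictly between $0$ and $1$ is at most $2(|\mathrm{supp}\,\mu|-1)$. Lemma 6 therefore gives $\sum_vF_v\le\eta$ for every $p$.

Write $p=\mathrm{softmax}(z)$ and $y_v(z)=\mathbb E\arcsin\sqrt{\mu_v(p,\omega)}$. The functions $\arcsin\sqrt w$ and $\frac\pi2w$ agree at $w=0,1$ and take values in $[0,\pi/2]$. Hence
$$\big|y_v-\tfrac\pi2p(v)\big|\le\tfrac\pi2F_v.\tag{5}$$
Varying $z_v$ moves $p$ along the path of Lemma 7, with $(\partial\beta/\partial z_v)^2\le p(v)/4$. So $y_v$ is Lipschitz in $z_v$. Two applications of Cauchy–Schwarz give, almost everywhere,
$$\sum_v\frac{\partial y_v}{\partial z_v}\le\sum_v\sqrt{F_v\,B\,p(v)/4}\le\tfrac12\sqrt{\eta B}.\tag{6}$$

We now integrate by parts against a prior, as in the van Trees inequality (Gill and Levit, 1995). Let the $z_v$ be i.i.d. with density $e^{-2|z|}$. For any bounded $u$ that is Lipschitz in $z_v$,
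$$\mathbb E\,\partial_{z_v}u=2\,\mathbb E[\mathrm{sign}(z_v)\,u].$$
Apply this to $u=y_v-\frac\pi2p(v)$, use (5), and sum over $v$:
$$\mathbb E\sum_v\frac{\partial y_v}{\partial z_v}\ge\frac\pi2\Big(1-\mathbb E\sum_vp(v)^2\Big)-\pi\eta.$$
Since $\mathbb Ee^{z_1}<\infty$, the law of large numbers gives $\max_vp(v)\to0$ almost surely as $V\to\infty$. Hence $\mathbb E\sum_vp(v)^2\to0$. Comparing with (6),
$$B^*(a)\ge\frac{\pi^2(1-2\eta)^2}{\eta}=\frac{\pi^2}{2(a-1)}-O(1).$$
This matches Section D.2 and completes the proof. ∎
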